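# TIGHT RISK CERTIFICATES FOR GIBBS CLASSIFIERS: MATCHING LOCALIZED PAC-BAYES BOUNDS WITHOUT META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best prior for a PAC-Bayes bound depends on the unknown data distribution, so the resulting *localized* bound cannot be computed. It has been claimed that a prior learned from many related tasks attains this bound on a novel task. We disprove the claim, and show that the goal can be reached without any other task. Our method deletes $k$ training examples, favouring those the output classifies correctly, and uses the retrained posterior as the prior. The resulting certificate is valid for every distribution. Under the 0-1 loss it is also tight, for Gibbs posteriors at any temperature and for empirical risk minimization, with no complexity assumption on the hypothesis class. Suppose the learner rarely outputs classifiers with error above $3/4$. Then, up to a factor $O(\ln(1/\delta)+\ln\ln m)$, the typical width of the certificate is at most the *true* expected generalization gap at sample sizes near $m$, plus the sampling error of a test set of size $m$. The certificate therefore competes with all localized priors at once. We prove that neither the linear dependence on $\ln(1/\delta)$ nor the use of nearby sample sizes can be avoided, and that sample splitting can be quadratically worse even with infinitely many training tasks.

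## 1 INTRODUCTION

A PAC-Bayes bound charges a posterior for its divergence from a prior. The prior must not see the sample, but it may depend on the data distribution. Such localized priors can make the charge far smaller (Catoni, 2007; Lever et al., 2013). The difficulty is that their divergence from the posterior is unobservable.

Meta-learning appears to offer a remedy, since earlier tasks carry information about the next one (Pentina & Lampert, 2014). Anonymous (n.d., Theorem 3) asserts that, for the Gibbs posterior, a prior built from many training tasks gives a PAC-Bayes-kl bound on a novel task as tight as the localized one. Behind this assertion lies a basic question. *Is there a computable bound that, on each task, is as tight as the best bound available to someone who knows that task's distribution?*

We answer this question for Gibbs classifiers, up to logarithmic factors. Draw $h$ from the posterior $Q_S$ trained on $m$ examples. Delete $k$ examples at random, making an example that $h$ classifies correctly twice as likely to be deleted as one it misclassifies. Call the remaining sample $S^k$. We prove that, with probability at least $1-\delta$,

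$$er(h,D)\le \frac{m}{m-k}\,\widehat{er}(h,S)+\frac2k\Big[\ln\frac{\mathrm dQ_S}{\mathrm dQ_{S^k}}(h)+\ln\frac1\delta\Big]_+ .$$

A prior trained on all but $k$ examples ordinarily costs $1/\sqrt k$. Here the cost is $1/k$, because the choice of deleted examples depends on $h$. We then show that a Gibbs classifier with generalization gap $g$ withstands about $1/g$ deletions. The bound thus recovers the order of the gap itself.

Our contributions are as follows. **(1)** We prove a PAC-Bayes bound whose prior is trained on a sample pruned according to the output hypothesis (Theorem 1). **(2)** We prove that it is tight, distribution by distribution, for Gibbs classifiers and empirical risk minimizers (Theorem 2, the main result). Consequently it competes with every localized prior (Corollary 1). **(3)** We show that meta-learned priors cannot do this, even when combined with sample splitting (Proposition 1 and Theorem 3). **(4)** We prove lower bounds that apply to all valid certificates (Theorem 4).

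## 2 RELATED WORK

**Localized and Data-Dependent Priors.** Catoni (2007) developed localization, including empirical upper estimates of localized divergences. Lever et al. (2013) bounded the divergence of the Gibbs posterior in terms of its temperature. Aminian et al. (2022) gave exact, distribution-dependent formulas for its expected gap. Priors can also be trained on part of the sample (Ambroladze et al., 2006; Dziugaite et al., 2021) or under differential privacy (Dziugaite & Roy, 2018). Rivasplata et al. (2020) give a general framework for data-dependent priors. Bounds for a single draw from the posterior appear in Blanchard & Fleuret (2007) and Catoni (2007). We know of no earlier computable bound proved to track the true gap of Gibbs classifiers for arbitrary classes and temperatures.

**PAC-Bayes Meta-Learning.** Transfer-risk bounds for learned priors were introduced by Pentina & Lampert (2014) and refined by, among others, Amit & Meir (2018), Riou et al. (2023) and Zakerinia & Lampert (2025). Foong et al. (2021) used meta-learning to study numerically how tight PAC-Bayes bounds can be. Our starting point is the comparison between meta-learned and localized priors in Anonymous (n.d.).

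**Tightness, Stability and Selection.** Gastpar et al. (2024) proved that uniformly tight generalization bounds can fail to exist in overparameterized problems. Our lower bounds use an indistinguishability argument of the same kind, while Theorem 2 shows that tightness returns once nearby sample sizes enter the benchmark. Progressive validation (Blum et al., 1999) certifies a mixture of intermediate predictors, whereas we certify the learner's actual output. The link between leave-one-out stability and generalization is classical (Bousquet & Elisseeff, 2002; Mukherjee et al., 2006), and Lemma 3 is a total-variation form of it. The closest idea to our method comes from selective inference, where intervals in Gaussian models depend on how far the data can move before the selection changes (Lee et al., 2016; Andrews et al., 2024). The mean-one factors in Lemma 1 are of the kind used in betting arguments (Waudby-Smith & Ramdas, 2024).

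## 3 PRELIMINARY

### 3.1 Notations for Single-Task Learning

Let $l:\mathcal H\times\mathcal Z\to[0,1]$ be a measurable loss. Write $er(h,D)=\mathbf E_{z\sim D}\,l(h,z)$, and let $\widehat{er}(h,S)$ be the mean loss on a sample $S$. Both extend to distributions on $\mathcal H$ by averaging.

A *learner* assigns to every sample $S$ of size at most $m$ a posterior $Q_S$, with density $q_S$ relative to a fixed $\sigma$-finite measure $\nu$. We assume that $q_S(h)$ is jointly measurable and does not depend on the order of $S$. For a probability measure $\nu$, the *Gibbs learner* is

$$q_S(h)\propto\exp\Big\{-\eta\sum_{z\in S}l(h,z)\Big\},\qquad \eta=\gamma/m, \tag{1}$$

where $\eta$ stays fixed when the sample size changes. For a $\{0,1\}$-valued loss we also allow the limit $\eta=\infty$. It conditions $\nu$ on the hypotheses attaining the $\nu$-essential minimum of the training error.

For a task $D$, let $S_t\sim D^t$ and $h_t\sim Q_{S_t}$. The expected risk and the expected generalization gap are

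$$R_t=\mathbf E\,er(h_t,D),\qquad G_t=\mathbf E\big[er(h_t,D)-\widehat{er}(h_t,S_t)\big].$$

A *certificate at level* $\delta\in(0,1)$ for a given learner is a possibly randomized function $U(S,h)$ such that $\Pr\{er(h_m,D)>U(S_m,h_m)\}\le\delta$ for every $D$. Its *width* is $U-\widehat{er}(h,S)$.

Every nonnegative certificate has expected width at least $G_m-\delta$. The standard error of a fresh test set of size $m$ is about $\sqrt{R_m/m}$. These two quantities form our benchmark.

### 3.2 Notations for Localized and Meta-Learned Priors

The PAC-Bayes-kl bound (Maurer, 2004) states that, for $m\ge8$ and a prior $P$ chosen without $S$, with probability at least $1-\delta$,

$$\mathrm{kl}\big(\widehat{er}(Q_S,S)\,\|\,er(Q_S,D)\big)\le\frac{\mathrm{KL}(Q_S\|P)+\ln(2\sqrt m/\delta)}{m}. \tag{2}$$

We compare three kinds of prior.

- A *localized* prior is any prior depending on $D$. The standard example is $\mathrm dP_D/\mathrm d\nu\propto e^{-\gamma\, er(h,D)}$.
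- A *meta-learned* prior is built from tasks drawn independently from an environment $\tau$, possibly by sampling from a hyperposterior. It is independent of the novel task $D\sim\tau$ and of its sample.
- A *split* prior may also use the first $m-k$ examples of the novel task. Then (2) is applied to the other $k$.

Table 1 summarizes the comparison.

**Table 1:** Widths at constant confidence, ignoring logarithmic factors. The last column refers to the problem of Theorem 3. The last row is under the conditions of Theorem 2.

| Bound | Computable | Width | Width in Theorem 3 |
|---|---|---|---|
| Best localized prior $P$ | no | $\sqrt{(\mathrm{KL}(Q_S\Vert P)+1)/m}$ | $m^{-1/2}$ |
| Lever et al. (2013) | yes | $\gamma/m+m^{-1/2}$ | vacuous |
| Meta-learned prior $P$ | yes | $\sqrt{(\mathrm{KL}(Q_S\Vert P)+1)/m}$ | constant |
| Meta-learned and split prior $P$ | yes | $\sqrt{(\mathrm{KL}(Q_S\Vert P)+1)/k}$ | $m^{-1/4}$ at best |
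| Pruned prior (ours) | yes | true gap $+\ m^{-1/2}$ | $m^{-1/2}$ |

## 4 THEORETICAL RESULTS

Section 4.1 constructs the certificate and Section 4.2 proves its tightness. Section 4.3 treats meta-learned priors, and Section 4.4 gives limits for all certificates. The proofs are in Appendix A.

### 4.1 A PAC-Bayes Bound with a Pruned Prior

Draw $S\sim D^m$ and $h\sim Q_S$, and set $S^0=S$. Given $S^j=(z_1,\dots,z_t)$, obtain $S^{j+1}$ by deleting position $i$ with probability

$$\frac{2-l(h,z_i)}{t\,\big(2-\widehat{er}(h,S^j)\big)}. \tag{3}$$

The hypothesis $h$ stays fixed throughout. The next lemma shows that, after a reweighting, $h$ behaves as though it had been learned from the pruned sample.

**Lemma 1** *Let $S'\mapsto P_{S'}$ be a second learner, with densities $p_{S'}$. For $0\le j<m$ put*

$$M_j=\frac{p_{S^j}(h)}{q_S(h)}\prod_{i=0}^{j-1}\frac{2-\widehat{er}(h,S^i)}{2-er(h,D)} .$$

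*Then for every measurable $\varphi\ge0$,*

$$\mathbf E\big[M_j\,\varphi(h,S^j)\big]\le \mathbf E_{S'\sim D^{m-j}}\,\mathbf E_{h'\sim P_{S'}}\,\varphi(h',S').$$

Taking $\varphi=1$ and applying Markov's inequality yields our bound.

**Theorem 1** *For any two learners as above, any $D$, and any $1\le k<m$, with probability at least $1-\delta$,*

$$er(h,D)\le\frac{m}{m-k}\,\widehat{er}(h,S)+\frac2k\Big[\ln\frac{q_S(h)}{p_{S^k}(h)}+\ln\frac1\delta\Big]_+ .$$

If $P$ ignores its input, this is a single-draw bound of the PAC-Bayes-$\lambda$ type (Thiemann et al., 2017) with $\lambda=2k/m$. Theorem 1 says that a bound of the same form holds when the prior has been trained on $m-k$ of the examples.

From now on we take $p=q$ and $m\ge2$. Put $\Lambda=\ln\big((\log_2m)/\delta\big)$ and define

$$U=\min\Big\{1,\ \min_{k\in\{1,2,4,\dots\},\ k\le m/2}\Big(\frac{m}{m-k}\,\widehat{er}(h,S)+\frac2k\Big[\ln\frac{q_S(h)}{q_{S^k}(h)}+\Lambda\Big]_+\Big)\Big\}. \tag{4}$$

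There are at most $\log_2m$ values of $k$, so a union bound shows that **$U$ is a certificate at level $\delta$ for every learner**. It requires at most $\log_2 m$ retrainings. For a deterministic learner, the log-ratio is $0$ if retraining returns $h$ and $+\infty$ otherwise.

For the Gibbs learner the log-ratio is at most $\eta k$. Hence the width never exceeds $2\gamma/m+O(\sqrt{(\Lambda+1)/m})$, which is the order given by Lever et al. (2013) after Pinsker's inequality. We next show that the width adapts to the task.

### 4.2 Tightness of the Certificate on Every Task

We first bound the probability that pruning dislodges $h$. With $S_{t-1}$ the first $t-1$ examples of $S_t$, define

$$\beta_t=\mathbf E\,\mathrm{TV}(Q_{S_t},Q_{S_{t-1}}),\qquad u_t=\mathbf E\big[\widehat{er}(h_t,S_t)-er(h_t,D)\big]_+ .$$

**Lemma 2** *For every learner, every $D$ and every $1\le k<m$,*

$$\mathbf E\Big[1-\frac{q_{S^k}(h)}{q_S(h)}\Big]_+\le\sum_{t=m-k+1}^m(2\beta_t+u_t).$$

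The pruned samples are biased, yet the right-hand side involves only i.i.d. samples. To relate it to the gap, we use one property of the learner.

**Definition 1** *For a $\{0,1\}$-valued loss, a learner is* loss-monotone *if $q_{S+z}(h)\ge q_S(h)$ whenever $l(h,z)=0$, and $q_{S+z}(h)\le q_S(h)$ whenever $l(h,z)=1$. Here $S+z$ is $S$ with $z$ appended.*

The Gibbs learner is loss-monotone for every $\nu$ and every $\eta\in[0,\infty]$. Indeed, $q_{S+z}(h)/q_S(h)$ equals $e^{-\eta l(h,z)}$ divided by a number in $[e^{-\eta},1]$, and the case $\eta=\infty$ is a pointwise limit.

Minimizing the number of errors plus a fixed penalty over a countable class is also loss-monotone, provided minimizers exist and ties are broken by a fixed enumeration. This covers empirical risk minimization, structural risk minimization with fixed penalties, and model selection by validation accuracy.

**Lemma 3** *For a loss-monotone learner, any $D$ and $t\ge1$, write $\pi_t=\Pr\{er(h_t,D)>3/4\}$. Then $G_t\ge0$, and*

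$$u_t\le\tfrac12\sqrt{R_t/t},\qquad \beta_t=G_t+R_{t-1}-R_t,\qquad \beta_t\le4G_t+\pi_{t-1}-\pi_t .$$

For these learners, good generalization thus forces stability of the entire posterior. This gives the main result.

**Theorem 2** *Consider any loss-monotone learner and any task $D$. Let $g\ge2/m$ and $\pi\ge0$ satisfy*

$$G_t+\sqrt{R_t/t}\le g\quad\text{and}\quad\pi_t\le\pi\qquad\text{for all integers }t\in[m-1/g,\ m]. \tag{5}$$

*Then for every $\alpha\in(0,1]$, with probability at least $1-\alpha-4\pi$, the certificate (4) satisfies*

$$U-\widehat{er}(h,S)\le\frac{128\,(\Lambda+1)}{\alpha}\;g .$$

*The same conclusion holds if the condition $\pi_t\le\pi$ is replaced by $R_t-R_m\le\pi$.*

The certificate does not know $g$ or $\pi$, and its validity does not depend on (5). No complexity measure of $\mathcal H$ appears. When $g\ge m^{-1/2}$, condition (5) concerns only sample sizes within $\sqrt m$ of $m$. The term $\pi$ is small if the learner rarely outputs a classifier with error above $3/4$, or if its risk does not drop abruptly just before $m$.

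Every localized bound controls $G_t$, so Theorem 2 applies to all of them.

**Corollary 1** *Consider a loss-monotone learner and a task $D$. For $R,\kappa\ge0$ put*

$$g=\sqrt{6R(\kappa+1)/m}+2/m .$$

*Suppose that for every integer $t\in[m-1/g,m]$ we have $R_t\le R$ and $\pi_t\le\pi$, and that $\mathbf E\,\mathrm{KL}(Q_{S_t}\|P_t)\le\kappa$ for some prior $P_t$, which may depend on $D$ arbitrarily. Then the conclusion of Theorem 2 holds with this $g$.*

For comparison, the usual relaxation of (2) at divergence $\kappa$ and risk $R$ has width $\sqrt{2R(\kappa+\ln(2\sqrt m/\delta))/m}$. The certificate matches this up to the factor $O((\Lambda+1)/\alpha)$, including the fast rate at small $R$. The measure $\nu$ in (1) may itself be meta-learned, since one can condition on it.

There is also a deterministic bound on the risk of the whole posterior.

**Corollary 2** *Let $U'$ be (4) at level $\delta/m$, and let $\bar U(S)=\mathbf E[U'\mid S]+1/m$. For every learner and every $D$, $er(Q_S,D)\le\bar U(S)$ with probability at least $1-\delta$. Under the assumptions of Theorem 2,*

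$$\mathbf E\big[\bar U(S)-\widehat{er}(Q_S,S)\big]\le128(\Lambda+\ln m+1)(1+\ln m)\,g+4\pi+1/m .$$

A $[0,1]$-valued loss can be brought under these results by attaching an independent uniform variable $\xi\in[0,1]$ to each example and using the loss $\mathbf 1\{\xi<l(h,z)\}$. All risks, and the prior $P_D$, are unchanged. The posterior is then trained on the rounded losses.

### 4.3 Meta-Learned Priors Cannot Match Localized Priors on a Novel Task

Let $D\sim\tau$, $S\sim D^m$ and $h\sim Q_S$, and let $\bar Q$ be the marginal law of $h$. For every meta-learned prior $P$, the standard decomposition of relative entropy gives

$$\mathbf E\,\mathrm{KL}(Q_S\|P)=I(h;S\mid D)+I(h;D)+\mathbf E\,\mathrm{KL}(\bar Q\|P). \tag{6}$$

The first term is the cost of the best localized prior. Training tasks can reduce only the third. The second can be almost as large as $\gamma$, which is the bound on $\mathrm{KL}(Q_S\|\nu)$ available with no meta-learning at all.

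**Proposition 1** *For every $m$ and $0<\gamma<\infty$ there are a binary classification problem and an environment for which the Gibbs learner satisfies $\mathrm{KL}(Q_S\|P_D)=0$, while every meta-learned prior satisfies*

$$\mathbf E\,\mathrm{KL}(Q_S\|P)\ge\gamma-\ln(1+\gamma)-1 .$$

At $\gamma=\sqrt m$, the second inequality of Anonymous (n.d., Theorem 3) would bound this expectation by $O(\sqrt{\ln (m/\delta)})$ as the number of tasks grows. That inequality is therefore false. The step "Bounding II" in its proof treats $h$ as independent of the novel task $D$.

One might hope to remove $I(h;D)$ by also showing the prior part of the novel sample. The following problem rules this out.

**Parities with erasures.** Let $\mathcal H=\mathbb F_2^d$ and $\mathcal Z=(\mathbb F_2^d\times\mathbb F_2)\cup\{\bot\}$, with $l(h,(x,y))=\mathbf 1\{\langle h,x\rangle\ne y\}$ and $l(h,\bot)=1$. The task $D_a$ produces $\bot$ with probability $\varepsilon\le1/2$, and otherwise produces $(x,\langle a,x\rangle)$ with $x$ uniform. The environment draws $a$ uniformly. The learner is (1) with uniform $\nu$ and $\eta=\infty$. Every hypothesis has risk at most $3/4$, so $\pi_t=0$.

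**Theorem 3** *Let $m$ be sufficiently large, $s=\lceil4\sqrt{m\ln m}\rceil$, $\varepsilon=1/2$ and $d=\lfloor m/2\rfloor-s$.*

*(i) Each task $D_a$ has a localized prior $P$ with $\mathbf E\,\mathrm{KL}(Q_{S_t}\|P)\le1$ for all $t\in[m-s,m]$. Condition (5) holds with $g=4/\sqrt m$ and $\pi=0$.*

*(ii) For every $1\le k\le m$, every prior $P$ built from the environment, other tasks and the first $m-k$ novel examples satisfies*

$$\frac{\mathbf E\,\mathrm{KL}(Q_S\|P)+1}{k}\ge\frac1{8s}.$$

*For $k=m$, the left-hand side is at least $1/6$.*

The empirical risk here is close to $1/2$, where a complexity term $c$ in (2) corresponds to a width of order $\sqrt c$. This gives the last column of Table 1.

### 4.4 Limits for All Certificates

Two features of Theorem 2 might look like artifacts of the proof: the linear dependence on $\ln(1/\delta)$, and the range of sample sizes in (5). Both are needed.

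**Theorem 4** *Consider parities with erasures, with $m$ sufficiently large.*

*(i) Take the parameters of Theorem 3 and $\delta=2^{-2s-2}$. Every certificate at level $\delta$ has, on some $D_a$, width at least $1/5$ with probability at least $2/3$.*

*(ii) Take $\varepsilon=0$, $d=m-\lceil\log_2m\rceil$ and $\delta=1/(8m)$. Then $G_m+\sqrt{R_m/m}\le2/m$ on every $D_a$. Yet every certificate at level $\delta$ has, on some $D_a$, width at least $1/2$ with probability at least $2/3$.*

In (i), $g=4/\sqrt m$ and $\Lambda=\Theta(\sqrt{m\ln m})$. So no certificate can replace $\Lambda$ in Theorem 2 by $\Lambda^c\,\mathrm{polylog}(m)$ with $c<1$. In particular, the $\sqrt{\ln(1/\delta)}$ dependence of the localized bound is unattainable without knowledge of $D$. Part (ii) shows that it is not enough to impose (5) at $t=m$ alone.

## 5 CONCLUSION

A prior learned from other tasks must pay for the information that the output carries about the novel task, so it cannot replace localization. For Gibbs classifiers and empirical risk minimizers, the training sample already suffices. Pruning it according to the output gives a valid bound whose width follows the true generalization gap up to logarithmic factors.

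Our results are statistical: they assume access to exact posterior densities or exact minimizers, and the constants are not optimized. Whether a comparably tight certificate exists for Gibbs posteriors with unrounded real-valued losses remains open.

## REFERENCES

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. In *NeurIPS*, 2006.

G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues, and G. W. Wornell. Information-theoretic characterizations of generalization error for the Gibbs algorithm. arXiv:2210.09864, 2022.

R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. In *ICML*, 2018.

I. Andrews, T. Kitagawa, and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 2024.

Anonymous. Improved generalization risk bounds for meta-learning with PAC-Bayes-kl analysis. Manuscript under double-blind review, n.d.

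G. Blanchard and F. Fleuret. Occam's hammer. In *COLT*, 2007.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. M. Roy. On the role of data in PAC-Bayes bounds. In *AISTATS*, 2021.

A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? In *NeurIPS*, 2021.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *ICLR*, 2024.

J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 2016.

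G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 2013.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 2006.

A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709, 2023.

O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In *NeurIPS*, 2020.

N. Thiemann, C. Igel, O. Wintenberger, and Y. Seldin. A strongly quasiconvex PAC-Bayesian bound. In *ALT*, 2017.

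I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. In *NeurIPS*, 2025.

## APPENDIX A PROOFS OF THE THEORETICAL RESULTS

We abbreviate $er(h,D)$ by $r(h)$ or $r$.

### A.1 Proof of the Bound with a Pruned Prior

**Proof of Lemma 1.** Let $y_1,\dots,y_j$ be the deleted examples, in order of deletion. The tuple $(h,S^j,y_1,\dots,y_j)$ determines $S^0,\dots,S^j$ up to reordering. We claim that its density with respect to $\nu\otimes D^m$ is

$$f=q_S(h)\prod_{i=1}^j\frac{2-l(h,y_i)}{2-\widehat{er}(h,S^{i-1})}.$$

There are $m(m-1)\cdots(m-j+1)$ possible sequences of deleted positions. The measure $D^m$, the density $q_S$ and the empirical risks are all invariant under permutations. By (3), each sequence therefore contributes $f$ divided by the number of sequences. This proves the claim.

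The empirical risks cancel in the product $M_jf$. On the set $\{q_S(h)>0\}$, which has probability one,

$$M_jf=p_{S^j}(h)\prod_{i=1}^j\frac{2-l(h,y_i)}{2-r(h)} .$$

Multiply by $\varphi(h,S^j)$ and integrate, enlarging the domain to the whole space. Each factor in the product integrates to one over $y_i\sim D$. What remains is the right-hand side of the lemma. ∎

**Proof of Theorem 1.** Lemma 1 gives $\mathbf EM_k\le1$. Hence $M_k\le1/\delta$ with probability at least $1-\delta$, and we work on this event.

Put $\bar e=\frac m{m-k}\widehat{er}(h,S)$. Losses are nonnegative, so $\widehat{er}(h,S^i)\le\bar e$ for all $i\le k$. If $r\le\bar e$ or $p_{S^k}(h)=0$, there is nothing to prove. Otherwise $\bar e<r\le1$, and

$$\ln\frac{2-\widehat{er}(h,S^i)}{2-r}\ge\int_{\bar e}^r\frac{\mathrm dx}{2-x}\ge\frac{r-\bar e}2 .$$

Consequently

$$\frac k2(r-\bar e)\le\ln M_k+\ln\frac{q_S(h)}{p_{S^k}(h)}\le\ln\frac1\delta+\ln\frac{q_S(h)}{p_{S^k}(h)} .\qquad∎$$

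### A.2 Proof of Tightness

**Proof of Lemma 2.** Use $M_j$ with $p=q$. For $j\ge1$ define

$$a_j=\min\Big\{1,\frac{q_{S^j}(h)}{q_{S^{j-1}}(h)}\Big\}\cdot\min\Big\{1,\frac{2-\widehat{er}(h,S^{j-1})}{2-r}\Big\},$$

with $a_j=0$ if $q_{S^{j-1}}(h)=0$. Let $W_0=1$ and $W_j=a_1\cdots a_j$.

If one of the densities along the path vanishes, then $W_j=0$. Otherwise their ratios telescope. In both cases

$$W_j\le M_j,\qquad W_k\le\min\{1,\ q_{S^k}(h)/q_S(h)\}.$$

It follows that

$$\Big[1-\frac{q_{S^k}(h)}{q_S(h)}\Big]_+\le1-W_k=\sum_{j=0}^{k-1}W_j(1-a_{j+1})\le\sum_{j=0}^{k-1}M_j(1-a_{j+1}). \tag{7}$$

Fix $j$ and put $t=m-j$. The variable $M_j$ is determined by $h,S^0,\dots,S^j$. Given these, the conditional expectation of $1-a_{j+1}$ is a function $\varphi(h,S^j)$.

Each probability in (3) is at most $2/t$. Also $2-r\ge1$, and $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$. So for a sample $T$ of size $t$ with $q_T(h)>0$,

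$$\varphi(h,T)\le\frac2t\sum_{i=1}^t\Big[1-\frac{q_{T\setminus i}(h)}{q_T(h)}\Big]_++\big[\widehat{er}(h,T)-r(h)\big]_+ ,$$

where $T\setminus i$ omits the $i$-th example.

Under $h\sim Q_T$, the $i$-th bracket has mean $\int[q_T-q_{T\setminus i}]_+\,\mathrm d\nu=\mathrm{TV}(Q_T,Q_{T\setminus i})$. Lemma 1 now gives

$$\mathbf E[M_j(1-a_{j+1})]\le\mathbf E\,\varphi(h_t,S_t)\le2\beta_t+u_t.$$

Summing in (7) completes the proof. ∎

**Proof of Lemma 3.**

*The bound on $u_t$.* Fix $h$. Its number of errors $B$ on $S_t$ is $\mathrm{Bin}(t,r)$. Hypotheses with $r\in\{0,1\}$ contribute nothing to $u_t$, so assume $0<r<1$ and put $w_b=\mathbf E[q_{S_t}(h)\mid B=b]$.

Given $B=b$, the sample consists, up to order, of $b$ independent draws from $D(\cdot\mid l(h,\cdot)=1)$ and $t-b$ independent draws from $D(\cdot\mid l(h,\cdot)=0)$. By Definition 1, replacing an example of loss $0$ by one of loss $1$ cannot increase the density at $h$. Hence $w_b$ is nonincreasing in $b$.

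The function $[b/t-r]_+$ is nondecreasing in $b$. Chebyshev's association inequality therefore gives

$$\mathbf E\big[[B/t-r]_+\,w_B\big]\le\mathbf E[B/t-r]_+\cdot\mathbf Ew_B\le\tfrac12\sqrt{r/t}\ \mathbf E\,q_{S_t}(h).$$

The last step uses $\mathbf E[B/t-r]_+=\frac12\mathbf E|B/t-r|$. Integrating over $\nu$ and applying Jensen's inequality yields $u_t\le\frac12\sqrt{R_t/t}$.

*The statements on $G_t$ and $\beta_t$.* Let $T\sim D^{t-1}$ and $z\sim D$ be independent. Define the mass that $h$ gains and the mass that it loses when $z$ arrives:

$$v^+(h)=\mathbf E\big[(q_{T+z}(h)-q_T(h))(1-l(h,z))\big],\qquad v^-(h)=\mathbf E\big[(q_T(h)-q_{T+z}(h))\,l(h,z)\big].$$

By Definition 1, the two integrands are the positive and negative parts of $q_{T+z}(h)-q_T(h)$. Thus $v^\pm\ge0$ and $\beta_t=\int v^-\,\mathrm d\nu$. Moreover, $v^+-v^-$ is the density of $h_t$ minus the density of $h_{t-1}$.

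By symmetry of the sample, $G_t=\int\mathbf E[q_{T+z}(h)(r-l(h,z))]\,\mathrm d\nu$. Independence of $T$ and $z$ gives $\mathbf E[q_T(h)(r-l(h,z))]=0$. Subtract this, and write $r-l=r(1-l)-(1-r)l$, to obtain

$$G_t=\int\big(r\,v^++(1-r)\,v^-\big)\,\mathrm d\nu\ \ge0. \tag{8}$$

Since $R_t-R_{t-1}=\int r(v^+-v^-)\,\mathrm d\nu$, equation (8) reads $G_t=\beta_t+R_t-R_{t-1}$.

Finally let $A=\{h:r(h)>3/4\}$. Then $\int_A(v^--v^+)\,\mathrm d\nu=\pi_{t-1}-\pi_t$, so

$$\beta_t=\int_{A^c}v^-\,\mathrm d\nu+\int_Av^+\,\mathrm d\nu+\pi_{t-1}-\pi_t .$$

We have $1\le4(1-r)$ on $A^c$ and $1\le4r$ on $A$. By (8), the two integrals sum to at most $4G_t$. ∎

**Proof of Theorem 2.** If $\alpha<32g$, the asserted bound exceeds one and holds trivially. Otherwise choose a power of two $k$ with

$$\frac{\alpha}{64g}<k\le\frac{\alpha}{32g}.$$

Then $k\le1/g\le m/2$. So $k$ occurs in (4), and (5) applies to all $t\in[m-k,m]$.

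Sum Lemma 3 over $t=m-k+1,\dots,m$. Under the condition $\pi_t\le\pi$, the inequality for $\beta_t$ telescopes to

$$\sum_t\beta_t\le4\sum_tG_t+\pi.$$

Under the alternative condition $R_t-R_m\le\pi$, the identity for $\beta_t$ gives the same bound. Lemma 2 and Markov's inequality now give

$$\Pr\Big\{q_{S^k}(h)<\tfrac12q_S(h)\Big\}\le2\sum_t(2\beta_t+u_t)\le\sum_t\big(16G_t+\sqrt{R_t/t}\big)+4\pi\le16kg+4\pi\le\frac\alpha2+4\pi .$$

Next, $\mathbf E\,\widehat{er}(h,S)=R_m-G_m\le R_m\le g^2m$. Hence $\widehat{er}(h,S)\le2g^2m/\alpha$ except with probability $\alpha/2$.

Outside these two exceptional events,

$$U-\widehat{er}(h,S)\le\frac{2k}m\,\widehat{er}(h,S)+\frac{2(\Lambda+\ln2)}k\le\frac g8+\frac{128(\Lambda+\ln2)\,g}\alpha\le\frac{128(\Lambda+1)\,g}\alpha .\qquad∎$$

**Proof of Corollary 1.** For $\lambda\ge0$ and $l\in[0,1]$ we have $e^{-\lambda l}\le1-\lambda l+\lambda^2l/2$. So for each fixed $h$,

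$$\mathbf E\exp\big\{\lambda t\,(r-\widehat{er}(h,S_t))-\lambda^2tr/2\big\}\le1 .$$

The Donsker–Varadhan inequality with reference measure $P_t\otimes D^t$ gives $\lambda G_t-\lambda^2R_t/2\le\kappa/t$. Optimizing over $\lambda$ yields $G_t\le\sqrt{2R_t\kappa/t}$.

Every $t$ in the stated range is at least $m/2$. Therefore

$$G_t+\sqrt{R_t/t}\le\sqrt{2R/m}\,(\sqrt{2\kappa}+1)\le\sqrt{6R(\kappa+1)/m}\le g,$$

and Theorem 2 applies. ∎

**Proof of Corollary 2.** Since $U'\ge0$ and $r\le1$,

$$er(Q_S,D)\le\mathbf E[U'\mid S]+\Pr\{r(h)>U'\mid S\}.$$

The last term has mean at most $\delta/m$, so it exceeds $1/m$ with probability at most $\delta$. This proves validity.

Put $c=128(\Lambda+\ln m+1)g$, and note that $c\ge1/m$. The width of $U'$ lies in $[0,1]$. By Theorem 2, it exceeds $x$ with probability at most $\min\{1,c/x\}+4\pi$. Integrating over $x\in[0,1]$ bounds its mean by $c(1+\ln m)+4\pi$. ∎

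### A.3 Proof of the Lower Bounds for Meta-Learned Priors

**Proof of Proposition 1.** Let $J=\lceil e^\gamma/\gamma\rceil$. On the inputs $\{1,\dots,J\}$ take the classifiers $h_b(x)=\mathbf 1\{x=b\}$ for $b=1,\dots,J$, with $\nu$ uniform. The environment draws $a$ uniformly, and the task is the point mass at the labelled example $(a,1)$.

Empirical and true risks coincide, so $Q_S=P_D$. This distribution gives $h_a$ the mass

$$\theta=\frac1{1+(J-1)e^{-\gamma}}\ge\frac\gamma{1+\gamma},$$

and gives every other classifier the mass $\theta e^{-\gamma}$. By symmetry, $\bar Q=\nu$. By (6), the prior $\bar Q$ minimizes the expected divergence among meta-learned priors. Hence

$$\mathbf E\,\mathrm{KL}(Q_S\|P)\ge\mathbf E\,\mathrm{KL}(Q_S\|\nu)=\ln(J\theta)-\gamma(1-\theta)\ge\gamma-\ln(1+\gamma)-1 .\qquad∎$$

For parities with erasures, let $N$ be the number of unerased examples in a sample, and let $\mathrm{rk}$ be the rank of their inputs. A union bound over nonzero vectors orthogonal to all the inputs gives

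$$\Pr\{\mathrm{rk}<d\mid N\}\le2^{d-N}. \tag{9}$$

Under $D_a$, the posterior is uniform on the $2^{d-\mathrm{rk}}$ parities consistent with the unerased examples.

**Proof of Theorem 3.**

(i) For $t\in[m-s,m]$, the count $N\sim\mathrm{Bin}(t,1/2)$ has mean at least $d+s/2$. By Hoeffding's inequality and (9), for large $m$,

$$\Pr\{\mathrm{rk}(S_t)<d\}\le e^{-s^2/(8m)}+2^{-s/4}\le2m^{-2}. \tag{10}$$

Let $P$ be the equal mixture of $\nu$ and the point mass at $a$. Then $\mathrm{KL}(Q_{S_t}\|P)$ is at most $\ln2$ at full rank, and at most $(d+1)\ln2$ always. Its mean is at most $\ln2+2/m\le1$.

The calculation in the proof of Corollary 1, with $\kappa=1$ and $R=3/4$, gives $G_t+\sqrt{R_t/t}\le3/\sqrt m$ for all these $t$. Since $\sqrt m/4\le s$, condition (5) follows.

(ii) Let $S'$ be the first $m-k$ examples. The posterior $Q_S$ is the conditional law of $a$ given $S$, so $(h,S)$ has the same law as $(a,S)$. Thus, given $S'$, the hypothesis $h$ is uniform on $2^{d-\mathrm{rk}(S')}$ parities. Other tasks and internal randomness are independent of $(h,S)$.

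Cross-entropy is at least entropy, so $\mathbf E[-\ln P(h)]\ge(d-\mathbf E\,\mathrm{rk}(S'))\ln2$. Subtracting the expected entropy of $Q_S$ gives

$$\mathbf E\,\mathrm{KL}(Q_S\|P)\ge\big(\mathbf E\,\mathrm{rk}(S)-\mathbf E\,\mathrm{rk}(S')\big)\ln2\ge\Big(d-1-\frac{m-k}2\Big)\ln2\ge\Big(\frac k2-s-\frac32\Big)\ln2 .$$

Here we used (10) and the fact that the rank is at most the number of unerased examples.

If $k\ge8s$, the last expression is at least $k(\ln2)/4>k/6$. For large $m$ this covers $k=m$. If $k<8s$, the claim follows from $1/k>1/(8s)$. ∎

### A.4 Proof of the Lower Bounds for All Certificates

**Proof of Theorem 4.** Let $D_*$ have the same erasures and inputs as the tasks $D_a$, but independent uniform labels. Under $D_*$, every hypothesis has risk $(1+\varepsilon)/2$.

Consider a sample of full rank that is consistent with a parity. That parity is unique. So the probability of the sample under the uniform mixture of the measures $D_a^m$ is

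$$2^{-d}\,\varepsilon^{m-N}\big((1-\varepsilon)2^{-d}\big)^N.$$

Its probability under $D_*^m$ is $\varepsilon^{m-N}\big((1-\varepsilon)2^{-d-1}\big)^N$. The first is $2^{N-d}$ times the second.

Given the sample, the law of $h$ and of any certificate $V$ does not depend on the task. Validity of $V$ under $D_*$ therefore implies, for every integer $w\ge0$,

$$2^{-d}\sum_a\Pr_{D_a}\Big\{V<\frac{1+\varepsilon}2,\ \ \mathrm{rk}(S)=d,\ \ N\le d+w\Big\}\le2^w\delta . \tag{11}$$

(i) Take $w=2s$, so that the right-hand side of (11) is $1/4$. By (10) and Hoeffding's inequality, with probability $1-o(1)$ we have

$$\mathrm{rk}(S)=d,\qquad N\le\lfloor m/2\rfloor+s=d+w,\qquad \widehat{er}(h,S)=1-N/m\le0.55.$$

So for some $a$, with probability at least $3/4-o(1)$, the width is at least $3/4-0.55=1/5$.

(ii) Take $w=\lceil\log_2m\rceil$. Then $N=m=d+w$ and $2^w\delta\le1/4$. By (9), the rank is full except with probability $1/m$, and at full rank $h=a$. The training error is always zero. Hence $G_m=R_m\le1/m$, which gives $G_m+\sqrt{R_m/m}\le2/m$.

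By (11), for some $a$ we have $V\ge1/2$ with probability at least $3/4-1/m\ge2/3$. ∎
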